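# No Fixed Index Is Enough: The Price of Index Policies in Discounted Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the best index policy can do on a discounted restless bandit with identical two-action arms and nonnegative rewards, in the limit of many arms. Ghosh, Nagaraj, Jain and Tambe showed that the Whittle index can lose a factor close to the effective horizon $H=1/(1-\gamma)$ on an indexable five-state arm. Their example is repaired by ranking the states differently, so it leaves open whether some other index is always good.

We show that none is. For arms with $n$ states and $\gamma\ge 1/2$, the best worst-case approximation ratio of a deterministic, time-invariant index computed from the arm's MDP is
$$H^{\,1-2^{-\Theta(n)}},$$
up to factors depending only on $n$. The lower bound holds for indexable arms whose transition probabilities are all positive. It reaches $\Omega(H)$ with only $O(\log\log H)$ states. The upper bound comes from a new index that does not need indexability. We also give a five-state indexable instance on which every fixed priority order, even one tuned to the initial population, loses a factor $\Omega(\sqrt H)$.

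## 1 Introduction

A restless multi-armed bandit (RMAB) consists of many Markov decision processes (MDPs) that compete for a per-step budget. A typical application is a health program that can phone only some of its patients each week. The usual solution is an index policy, which ranks the states once and always serves the highest-ranked arms. The ranking depends on the MDP of a single arm, so it can be reused for any population. The best-known ranking is Whittle's [13].

Ghosh et al. [5] showed that the Whittle index policy can lose a factor $(1-\epsilon)H$ on an indexable arm. They proposed mean-field planning (MFP) instead, whose approximation ratio tends to $1$ as the number of arms grows. However, the policy that beats Whittle's in their examples is itself an index policy. The examples therefore do not tell us whether to abandon indices or to look for a better one.

Our first contribution is a lower bound for all deterministic, time-invariant indices. For every $k$ we construct an indexable arm with $5k+4$ states on which every such index loses a factor $H^{1-2^{-k}}/16$ for some initial population (Theorem 1). The linear loss found in [5] thus becomes unavoidable at $O(\log\log H)$ states.

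Our second contribution is to show that this form of the exponent is correct. For $\gamma\ge1/2$ we give an index with ratio at most $C_nH^{1-2^{-7n}}$ on every $n$-state arm, for every population and budget (Theorem 3). So no example with boundedly many states can force a linear loss on all indices. This index serves to prove tightness, and its constants are too large to recommend it in practice.

Our third contribution concerns a planner who may tune the ranking to the population but must then keep it fixed. Five states suffice to force a loss of $\sqrt H/32$ (Theorem 2).

All results concern the many-arm limit with two actions, unit costs and nonnegative rewards. The lower bounds are multiplicative, and they use arms for which an unwanted call is harmful.

## 2 Related Work

**Failures of Index Policies.** Weber and Weiss [12] showed that indexability does not make Whittle's policy asymptotically optimal for average reward. For discounted reward, the closest result to ours is Theorem 1 of [5], which concerns the Whittle index only. We borrow their "reliable" patient, who drops out unless called regularly. Negative results for all index policies are known in other models, namely partially observed arms [9] and rewards that are not additive across arms [10]. We know of no earlier bounds on how the best achievable ratio depends on the number of states.

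**Guarantees and LP-Based Policies.** Guha, Munagala and Shi [7] obtain constant-factor index policies for structured classes of average-reward arms. Priority orders derived from linear programs (LPs) appear in [2, 11], and [8] is a survey. Zhang and Frazier [14] explain why optimal priorities in discounted problems vary with time, and give asymptotically optimal time-varying policies. Gast, Gaujal and Yan [4] characterize when a time-varying priority policy is asymptotically optimal over a finite horizon. Our results measure what a fixed ranking loses against such policies.

Our index uses two familiar ideas: reward per unit of effort, as in the Gittins index [6], and acting on a maximum of value functions, as in generalized policy improvement [1].

## 3 Notation and Preliminaries

An *arm* has a state space $S$ of size $n$, transition probabilities $P(s'|s,a)$ and rewards $R(s,a)\ge0$. Action $a=1$ is a *call* and $a=0$ is no call. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Several clusters of arms can be merged into one arm by taking the disjoint union of their state spaces. An index may then depend on the MDPs of all clusters, but not on the cluster sizes.

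We use the mean-field model of [5]. The initial population is a distribution $\mu_0$ on $S$. At most a fraction $b\in(0,1]$ of the arms may be called in each step. A *plan* is a sequence $\alpha_t(s,a)\ge0$, $t\ge 0$, satisfying
$$\sum_a\alpha_t(s,a)=\mu_t(s),\qquad \sum_s\alpha_t(s,1)\le b,\qquad \mu_{t+1}(s')=\sum_{s,a}\alpha_t(s,a)P(s'|s,a).$$
Its reward is $\sum_t\gamma^tr_t$, where $r_t=\sum_{s,a}\alpha_t(s,a)R(s,a)$. Let $V^*$ be the largest reward of any plan.

A *priority policy* $\pi$ is a set $E\subseteq S$ of eligible states together with a strict order $\succ$ on $S$. It calls no arm outside $E$, and for $s\in E$ it sets
$$\alpha_t(s,1)=\min\Big\{\mu_t(s),\ \Big(b-\sum_{u\in E,\ u\succ s}\mu_t(u)\Big)^+\Big\}.\tag{1}$$
Taking $E=S$ gives the policies that always spend the whole budget. An eligible arm that is not called is *denied*. We write $V^\pi$ for the reward of $\pi$.

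As the number of arms grows, the optimal reward per arm converges to $V^*$, and so does that of MFP [5, Theorem 3]. Since (1) is continuous, the reward per arm of $\pi$ converges to $V^\pi$. This follows from [4, Theorem 2] after truncating the discounted horizon.

An *index* is any rule that chooses a priority policy from $(P,R,\gamma)$ alone. The Whittle index with fixed tie-breaking is an example. The best ratio that an index can guarantee is
$$\rho(n,\gamma)=\sup_{\text{arms with}\le n\text{ states}}\ \min_\pi\ \sup_{\mu_0,\,b}\ \frac{V^*}{V^\pi},\qquad\text{with }0/0=1.$$

Finally, consider a single arm that pays a price $\lambda\in\mathbb R$ per call. Let $\Delta_s(\lambda)$ be the q-value of calling in $s$ minus that of not calling. The arm is *indexable* if each set $\{\lambda:\Delta_s(\lambda)>0\}$ has the form $(-\infty,\lambda_s)$.

## 4 Failure Examples for All Index Policies

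In our first example a patient must pass through $k$ stages. At each stage the planner chooses between a supported track, which needs regular calls, and an unsupported track, which succeeds less often.

**Example 1.** Fix $k\ge1$ and put
$$h=\frac1{1-\gamma^2},\qquad \eta=\frac1h,\qquad m=h^{2^{-k}},\qquad q_j=\eta\,m^{2^{j-1}}\quad(1\le j\le k).$$
Note that $\eta\le q_j\le1$. The arm has the $5k+4$ states in the table. All probability not listed goes to the dropout state $\bot$. State $x_0$ gives reward $1$ and every other state gives $0$. The budget is $b=1/(h^2+1)$.

| State | Call | No call |
|---|---|---|
| $x_j$, $1\le j\le k$ | $y_j$ | $u_j$ |
| $y_j$, $1\le j\le k$ | $y_j'$ w.p. $1-\eta$; $x_{j-1}$ w.p. $\eta q_j$ | $\bot$ |
| $y'_j$, $1\le j\le k$ | $\bot$ | $y_j$ |
| $u_j$, $1\le j\le k+1$ | $\bot$ | $u_j'$ w.p. $1-\eta$; $x_{j-1}$ w.p. $\eta^2$ |
| $u'_j$, $1\le j\le k+1$ | $\bot$ | $u_j$ |
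| $x_0$ and $\bot$ | $\bot$ | $\bot$ |

Support is right for a small population and wrong for a large one. Enrolment at $x_j$ and support at $y_j$ fall on alternate steps, so congestion on the supported track never slows enrolment. The index must therefore commit to one choice at each stage.

Suppose it declines support at all stages below $j$, and so loses some factor there. We can raise the benefit of support at stage $j$ by that same factor and still punish an index that accepts it. This is why the accumulated loss is squared at each stage.

**Theorem 1.** *Let $k\ge1$ and $\gamma\in(0,1)$. The arm in Example 1 is indexable. For every priority policy $\pi$ there are an initial population and a priority policy $\pi'$ such that*
$$V^*\ \ge\ V^{\pi'}\ >\ \tfrac1{16}\,H^{1-2^{-k}}\,V^\pi .$$
*The same holds for an indexable arm with $5k+4$ states whose transition probabilities are all positive.*

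The budget is the same for all these populations, so knowing $b$ does not help the index. For $H\ge4$ and $k=\lceil\log_2\log_2H\rceil$, the loss exceeds $H/32$.

In the next example, knowing the population does not prevent a large loss either.

**Example 2.** Let $H\ge4$, $\ell=\lfloor\sqrt H/2\rfloor$ and $b=1/(\ell+1)$. Mass $\ell b$ starts in $x$ and mass $b$ starts in the absorbing state $\bot$. A call in $y$ gives reward $1$, and there is no other reward.

| State | Call | No call |
|---|---|---|
| $x$ | $y$ | $x'$ |
| $x'$ | $\bot$ | $x$ |
| $y$ | $y'$ w.p. $1-1/\ell$, otherwise $\bot$ | $\bot$ |
| $y'$ | $\bot$ | $y$ |

A good plan enrols these patients slowly, which no fixed ranking can do.

**Theorem 2.** *Example 2 is indexable, and every priority policy $\pi$ satisfies $V^*\ge(\sqrt H/32)\,V^\pi$ on it.*

The bound therefore also holds for a ranking drawn at random at time $0$. Both theorems are proved in Appendix A.

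## 5 The Banded Index

Assume $\gamma\ge1/2$, and put
$$d=n+3,\qquad\beta=\gamma^d,\qquad D=2^{nd}.$$
For $\lambda\ge0$, let $v_\lambda(s)$ be the optimal value of a single arm with discount factor $\beta$ and price $\lambda$ per call. It is nonnegative, continuous and nonincreasing in $\lambda$. Write $v=v_0$, and let $g(s)$ be the unique solution of $v_\lambda(s)=\lambda$. If $v(s)>0$ then $0<g(s)\le v(s)$. The ratio $v(s)/g(s)$ is small when much of the value of $s$ can be collected with few calls.

The index is computed in three steps.

1. **Separate the scales.** List the numbers $v(s)/g(s)$ for the states with $v(s)>0$, and the ratios of consecutive distinct positive values of $v$ (larger over smaller). Start with $\Pi=\Pi_0:=\max\{5^n,H^{2^{-7n}}\}$. While some unmarked entry is at most $\Pi^7$, mark it and multiply $\Pi$ by it.

2. **Form bands.** Cut the sorted positive values of $v$ at the unmarked ratios. This gives bands $[\underline v_j,\overline v_j]$, $j=1,2,\dots$, in increasing order. Call $s$ *quick* if its entry $v(s)/g(s)$ is marked. Let $\xi_j$ be the largest such entry among the quick states of band $j$, or $1$ if there are none.

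3. **Price and weight the bands.** Put $\lambda_0=0$ and $\omega_0=1$. For $j\ge1$ put $\lambda_j=\underline v_j/\xi_j$ and $\omega_j=2\omega_{j-1}\overline v_j/\lambda_j$. The index is
$$F(s)=\max_{j\ge0}\ \omega_j\,v_{\lambda_j}(s).$$

For each $s$, fix a maximizing $j$. Let $a(s)$ be an optimal action in $s$ at price $\lambda_j$, and let $c(s)=\omega_j\lambda_j$. The *banded index policy* has $E=\{s:a(s)=1\}$ and ranks the states by decreasing $F$, breaking ties in any fixed way. Nothing here depends on $\mu_0$ or $b$.

## 6 Analysis: The Guarantee of the Banded Index

### 6.1 Intuition Behind the Proof

We show that if an arm of index $f$ is denied at time $t$, the policy earns at least $\gamma^tbf/\Pi$. Denials can continue for about $H$ steps, so this alone gives a ratio linear in $H$. There are two ways to gain.

If a state is not quick, even the optimal plan needs many calls to collect its value. It therefore cannot profit from many arms in that state.

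If a state is quick, every state that displaces it for long has a positive price. Each call to such a state creates a surplus. Denials higher in the ranking can destroy this surplus, but they require the higher states to fill the budget, which again creates a surplus. This can repeat at most $n$ times.

### 6.2 Preliminaries

The lemmas of this section are proved in Appendix B. The first says that replacing $\gamma$ by $\beta$ costs only a factor depending on $n$.

**Lemma 1.** *Suppose a single-arm policy started in $s$ has expected $\gamma$-discounted reward $w$ and expected $\gamma$-discounted number of calls $L$. Then $w\le D\,(v_\lambda(s)+\lambda L)$ for every $\lambda\ge0$.*

The second collects the properties of the index. Write $Pf(s)=\sum_{s'}P(s'|s,a(s))f(s')$.

**Lemma 2.** *We have $\Pi_0\le\Pi\le\Pi_0^{8^{2n-1}}$ and $F\ge v$. For every state $s$,*
$$F(s)+c(s)a(s)\le\Pi R(s,a(s))+\beta\,PF(s).\tag{2}$$
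*If $s$ is not quick, then $g(s)\le F(s)/\Pi^7$. If $s$ is quick, there is $\theta>0$ with $2\theta\le F(s)\le\Pi\theta$ such that each state $u$ is of one of three kinds:*

- *low: $F(u)\le\theta$;*
- *middle: $\theta<F(u)\le\Pi\theta$ and $c(u)\ge2\theta$;*
- *high: $F(u)>\Pi^6\theta$.*

### 6.3 Analysis

**Theorem 3.** *For every $n$ there is a constant $C_n$ with the following property. For every $n$-state arm, every $\gamma\in[1/2,1)$ and all $\mu_0$ and $b$, the banded index policy $\pi$ satisfies*
$$V^*\le C_n\,H^{1-2^{-7n}}\,V^\pi.$$

*Proof.* Let $\mu_t$, $\alpha_t$ and $r_t$ refer to $\pi$, and put $G=\Pi V^\pi/b$. We first show that valuable arms are never denied.

**Lemma 3.** *If $0\le\nu\le\mu_t$ and $\nu$ has mass at most $b$, then $\gamma^t\sum_s\nu(s)F(s)\le bG$. In particular, if positive mass in $s$ is denied at time $t$, then $\gamma^tF(s)\le G$.*

If $G=0$, then $v$ vanishes on the support of $\mu_0$, and $V^*=0$ by Lemma 1. So assume $G>0$.

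Any plan is the law of a single arm that plays $a$ in state $s$ at time $t$ with probability $\alpha_t(s,a)/\mu_t(s)$. Let $X$ be such an arm for $\pi$, and let $X^*$ be one for an optimal plan. Start them in the same state, and let them share their transitions until the first time $\sigma$ at which either is called. Then $\Pr(\sigma=t)\le2b$ for each $t$. The two arms earn the same rewards before $\sigma$, so
$$V^*\le V^\pi+\mathbb E\big[\text{discounted reward of }X^*\text{ from time }\sigma\text{ on}\big].\tag{3}$$

**Lemma 4.** $\ \mathbb E\big[\gamma^\sigma F(X_\sigma);\ \gamma^\sigma F(X_\sigma)>2G\big]\le2bG.$

By Lemma 1 with $\lambda=0$, this event contributes at most $2DbG$ to the expectation in (3). The event $F(X_\sigma)=0$ contributes nothing.

For $F(s)>0$, let $t_s$ be the smallest integer, possibly negative, with $\gamma^{t_s}F(s)\le2G$. It remains to bound the contribution $Y_s$ of each event $\mathcal E_s=\{t_s\le\sigma<\infty,\ X_\sigma=s\}$. Lemma 1 with $\lambda=0$ gives
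$$Y_s\le2DG\;\mathbb E[\gamma^{\sigma-t_s};\mathcal E_s]\le4DbGH.\tag{4}$$
Hence
$$V^*/V^\pi\le1+2D\Pi+4nD\Pi H.\tag{5}$$
If $H^{2^{-7n}}<5^n$, then $H$ and $\Pi$ are bounded in terms of $n$, and (5) suffices. Otherwise $\Pi_0=H^{2^{-7n}}$. Since $(4n+8)8^{2n-1}\le2^{7n}$, Lemma 2 gives $H\ge\Pi^{4n+8}$. In this case we improve (4).

Suppose first that $s$ is not quick, and apply Lemma 1 with $\lambda=g(s)$. On $\mathcal E_s$, all calls to $X^*$ occur at times $t\ge t_s$. Their expected discounted number is therefore at most $\gamma^{t_s}bH$. So
$$Y_s\le Dg(s)\,\big(2\gamma^{t_s}bH+\gamma^{t_s}bH\big)\le6DbGH\,\Pi^{-7}.$$

Quick states are handled by the main lemma.

**Lemma 5.** *If $s$ is quick and $H\ge\Pi^{4n+8}$, then $\mathbb E[\gamma^{\sigma-t_s};\mathcal E_s]\le4bH\,\Pi^{-2}$.*

Combining it with the first inequality in (4), we get $Y_s\le8DbGH\,\Pi^{-2}$ for every $s$. As $\Pi^2\le H$,
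$$\frac{V^*}{V^\pi}\le1+2D\Pi+\frac{8nDH}{\Pi}\le\frac{11nDH}{\Pi}\le11nD\,H^{1-2^{-7n}}.\qquad\square$$

We may take $C_n$ to be increasing in $n$. Theorems 1 and 3 then give the main result.

**Corollary 1.** *For $n\ge9$ and $\gamma\in[1/2,1)$,*
$$\tfrac1{16}\,H^{1-2^{-\lfloor(n-4)/5\rfloor}}\ \le\ \rho(n,\gamma)\ \le\ C_n\,H^{1-2^{-7n}}.$$
*Both bounds remain valid if only indexable arms are allowed.*

When $n$ grows with $H$, a simpler index is useful. The *value index* ranks the states by their optimal $\gamma$-discounted value without a budget. A state is eligible if a fixed optimal policy for that problem calls it.

**Corollary 2.** *For every arm and every $\gamma\in(0,1)$, the value index has ratio at most $\min\{1/b,\ 4nH+3\}$.*

*Proof.* With this value function as $F$, inequality (2) holds with $\beta=\gamma$, $\Pi=1$ and $c=0$. The proofs of Lemmas 3 and 4 use no other property of $F$. No policy earns more than $F(s)$ from $s$, so (5) holds with $D=\Pi=1$. Also, Lemma 3 with $\nu=b\mu_0$ gives $V^\pi\ge b\sum_s\mu_0(s)F(s)\ge bV^*$. $\square$

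So for $n=5\lceil\log_2\log_2H\rceil+4$, the best ratio lies between $H/32$ and $O(H\log\log H)$.

## 7 Conclusions

The linear loss of the Whittle index on five states can be beaten by another index. However, the best possible saving in the exponent decays exponentially with the number of states, even for indexable arms with positive transition probabilities. This gives a worst-case reason to use planners such as MFP, which respond to the population and can ration calls within a state.

We leave open the right exponent for fixed rankings tuned to the population. For $n\ge5$, Theorems 2 and 3 place it between $1/2$ and $1-2^{-7n}$. We also do not know the best ratio for arms that are never harmed by a call.

## A Appendix for Section 4

### A.1 Indexability

**Lemma 6.** *With their transition probabilities held fixed, the arms of Examples 1 and 2 are indexable for every discount factor.*

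*Proof.* In this proof $\gamma\in(0,1)$ is arbitrary. Adding a constant to all rewards does not change $\Delta$. So we may charge $\lambda^+$ for a call and $(-\lambda)^+$ for no call. The resulting value function $U$ is nonnegative, and $U(\bot)=0$. It is continuous in $\lambda$, nondecreasing for $\lambda\le0$ and nonincreasing for $\lambda\ge0$.

Since $U$ is bounded, each set $\{\lambda:\Delta_s(\lambda)>0\}$ is open, nonempty and bounded above. It remains to show that it is closed downward.

*States $\bot$ and $x_0$.* Here $\Delta=-\lambda$.

*States $u_j,u_j',y_j',x',y'$.* Here $\Delta=-\lambda-\gamma\sum_{s'}P(s'|s,0)U(s')$. This is decreasing for $\lambda\le0$ and nonpositive for $\lambda\ge0$.

*States $y_j$ and $y$.* Here $\Delta=-\lambda+R(s,1)+\gamma\sum_{s'}P(s'|s,1)U(s')$. This is positive for $\lambda<0$ and decreasing for $\lambda\ge0$.

*States $x_j$ with $j\ge1$.* Here $\Delta=-\lambda+\gamma(U(y_j)-U(u_j))$.

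Let $\lambda<0$. Then $U(y_j')=(\lambda+\gamma U(y_j))^+$ and $U(u_j')=(\lambda+\gamma U(u_j))^+$. As $q_j\ge\eta$,
$$U(u_j)-U(y_j)\le\gamma(1-\eta)\big(U(u_j')-U(y_j')\big)\le\gamma^2\big(U(u_j)-U(y_j)\big)^+.$$
Hence $U(u_j)\le U(y_j)$ and $\Delta>0$.

Let $\lambda\ge0$, and put $\zeta=1/(1-\gamma^2(1-\eta))$. Then
$$U(u_j)=\zeta\gamma\eta^2U(x_{j-1}),\qquad U(y_j)=\zeta\big(\gamma\eta q_jU(x_{j-1})-\lambda\big)^+.$$
So $\Delta>0$ exactly when $\zeta\gamma^2\eta(q_j-\eta)U(x_{j-1})>(1+\gamma\zeta)\lambda$. The left side is nonincreasing in $\lambda$ and the right side is increasing.

*State $x$.* For $\lambda<0$, the q-value of not calling is at most $\lambda+\gamma^2U(x)<U(x)$, so $\Delta>0$. For $\lambda\ge0$ it equals $\gamma^2U(x)$. Then $\Delta>0$ exactly when $\gamma U(y)>\lambda$, and $U(y)$ is nonincreasing. $\square$

### A.2 Omitted Proofs

Every population below has mass at least $b$ in $\bot$. Given $\pi$, let $A=\{s\in E:s\succ\bot\}$ if $\bot\in E$, and let $A=E$ otherwise. No state outside $A\cup\{\bot\}$ is ever called, and $\bot$ takes no budget away from $A$.

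**Proof of Theorem 1.** Note that $1-\eta=\gamma^2$, and put $\kappa=\gamma^2/(1+\gamma^2)$. Suppose an arm in $x_j$ is sent along the supported track and receives exactly the calls it needs. It reaches $x_{j-1}$ with discounted probability
$$\sum_{i\ge1}\gamma^{2i}(1-\eta)^{i-1}\eta q_j=\kappa q_j.$$
On the unsupported track this quantity is $\kappa\eta$. So an arm in $x_j$ is worth $w_j=(\kappa\eta)^j$ if it is never supported. It is worth $w_j'=m^{2^j-1}w_j$ if it is always supported.

For $0\le i\le k$, let $\pi_i$ be a priority policy with eligible set $\{x_j,y_j:1\le j\le i\}$. There are three cases. In each, all mass not mentioned starts in $\bot$.

*Case 1: $A$ contains a state of the form $u_j$, $u_j'$ or $y_j'$.* Start mass $b$ in that state. Then $\pi$ calls all of it at time $0$, so $V^\pi=0$, while $V^{\pi_k}>0$.

*Case 2: Case 1 fails and $A$ contains none of $x_1,\dots,x_k$.* Start mass $b$ in $x_k$. Then $V^\pi=bw_k$ and $V^{\pi_k}=bw_k'$. The ratio is $m^{2^k-1}=h/m$.

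*Case 3: Case 1 fails and $j\ge1$ is the least index with $x_j\in A$.* Start mass $bh^2/2$ in $u_{j+1}$. Under both $\pi$ and $\pi_{j-1}$, mass $(b/2)\gamma^{2i}$ enters $x_j$ at time $2i+1$, for each $i\ge 0$. The total inflow is $bh/2$, and the discounted inflow is $\gamma bh/(2(1+\gamma^2))$.

Under $\pi$, the only states of $A$ that can be occupied at odd times are $x_j$ and $x_0$. Every arm in $x_0$ has passed through $x_j$, and has just made a transition of probability at most $\eta$. So the mass in $x_0$ is at most $\eta\cdot bh/2=b/2$. Hence every arm in $x_j$ is called and moves to $y_j$.

At each of the times $2,4,\dots$, at most mass $b$ is called in $y_j$. An arm that reaches $x_{j-1}$ is never supported again. Therefore
$$V^\pi\le\sum_{i\ge1}\gamma^{2i}\,b\cdot\gamma\eta q_jw_{j-1}=\gamma^3b\,q_jw_{j-1}.$$

Under $\pi_{j-1}$, all arms take the unsupported track at stage $j$. Only mass $\eta\cdot bh/2=b/2$ ever reaches $x_{j-1}$, so no arm is denied. Therefore
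$$V^{\pi_{j-1}}=\frac{\gamma bh}{2(1+\gamma^2)}\cdot\kappa\eta\,w'_{j-1}=\frac{\gamma^3b\,w'_{j-1}}{2(1+\gamma^2)^2}.$$
Since $w'_{j-1}/(q_jw_{j-1})=h/m$, we get $V^{\pi_{j-1}}>\frac{h}{8m}V^\pi$.

We have $h/m=h^{1-2^{-k}}\ge\frac12H^{1-2^{-k}}$, so the strict inequality of the theorem holds in all three cases.

For the last claim, replace $P$ by $(1-\delta)P+\delta/n$. At any price, the value function of the new arm differs by a constant from that of the old arm with discount factor $\gamma(1-\delta)$. The two problems have the same $\Delta$, so the new arm is indexable by Lemma 6.

The reward of a priority policy is continuous in $\delta$, because (1) is continuous and the reward series converges uniformly. We have proved finitely many strict inequalities, one for each $\pi$. All of them persist for small $\delta>0$. $\square$

**Proof of Theorem 2.** Indexability is Lemma 6. Apart from $\bot$, only $x$ and $y'$ are occupied at even times. We claim that $V^\pi\le2b\ell$.

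- If $x\notin A$, then $V^\pi=0$.
- Suppose $x,y'\in A$ and $y'\succ x$. The mass in $y'$ is at most $b$, so all of it is called and drops out. Each arm earns at most $1$, and $V^\pi\le b\ell$.
- Otherwise $x$ is served first at even times, so enrolment ends by time $2\ell-2$. The reward up to time $2\ell-1$ is at most $b\ell$. At most mass $b$ survives that step, and each survivor earns at most $\ell$ more in expectation.

Now consider the plan that enrols mass $b/\ell$ at each of the first $\ell^2$ even times, calls every arm in $y$, and makes no other call. The mass in $y$ never exceeds $(b/\ell)\sum_{i\ge 0}(1-1/\ell)^i=b$, so the plan is feasible. Each enrolled arm earns at least
$$\frac{\gamma^{2\ell^2}}{1-\gamma^2(1-1/\ell)}\ge\frac{1-2\ell^2/H}{2/H+1/\ell}\ge\frac\ell4.$$
Hence $V^*\ge b\ell^2/4\ge(\ell/8)V^\pi$. Finally, $\ell\ge\sqrt H/4$. $\square$

## B Appendix for Section 6

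**Proof of Lemma 1.** We use the following consequence of the matrix-forest theorem [3]. If $Q$ is a stochastic $n\times n$ matrix, then the determinant and all cofactors of $xI+(I-Q)$ are polynomials in $x$ of degree at most $n$ with nonnegative coefficients.

Put $x=1/\gamma-1\in(0,1]$ and $x'=1/\beta-1=(1+x)^d-1$, so that $x\le x'\le2^dx$. Passing from $x$ to $x'$ does not decrease any cofactor, and it multiplies the determinant by at most $D$. We have $(I-\gamma Q)^{-1}=(1+x)(xI+I-Q)^{-1}$, and likewise for $\beta$ and $x'$. Hence
$$(I-\gamma Q)^{-1}\le D\,(I-\beta Q)^{-1}\quad\text{entrywise}.$$

The quantity $w-D\lambda L$ is maximized by a stationary deterministic policy. Let $w_\beta$ and $L_\beta$ be the $\beta$-discounted reward and number of calls of that policy. Rewards are nonnegative, so $w\le Dw_\beta$, and clearly $L\ge L_\beta$. Thus $w-D\lambda L\le D(w_\beta-\lambda L_\beta)\le Dv_\lambda(s)$. $\square$

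**Proof of Lemma 2.** The list has at most $2n-1$ entries, each at least $1$. Each marking replaces $\Pi$ by at most $\Pi^8$, which gives the bounds on $\Pi$. At the end, the marked entries have product $\Pi/\Pi_0$ and every unmarked entry exceeds $\Pi^7$. The term $j=0$ gives $F\ge v$, and the claim about states that are not quick follows.

The ratio $\overline v_j/\lambda_j=\xi_j\,\overline v_j/\underline v_j$ is a product of marked entries belonging to band $j$. So the weights increase with $j$, and $1\le\omega_j\le2^n\Pi/\Pi_0\le\Pi$. Let $j$ be the maximizer chosen for $s$. Multiply the Bellman equation for $v_{\lambda_j}(s)$ by $\omega_j$. Using $\omega_j\le\Pi$ and $\omega_jv_{\lambda_j}\le F$ gives (2).

Now let $s$ be a quick state in band $j$, and put $\theta=\omega_{j-1}\overline v_j$. Then $\omega_j\lambda_j=2\theta$, and $\omega_i\lambda_i=2\omega_{i-1}\overline v_i\ge2\theta$ for all $i\ge j$. Since $g(s)\ge v(s)/\xi_j\ge\lambda_j$, we have
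$$v_{\lambda_j}(s)\ge v_{g(s)}(s)=g(s)\ge\lambda_j.$$
Hence $F(s)\ge2\theta$.

Suppose $v(u)\le\overline v_j$, which includes the case $u=s$. Then $F(u)\le\Pi\overline v_j\le\Pi\theta$. The terms with $i<j$ in the definition of $F(u)$ are at most $\theta$. So if $F(u)>\theta$, the maximizer is at least $j$, and $c(u)\ge2\theta$.

Otherwise $u$ lies in a higher band, and $F(u)\ge v(u)>\Pi^7\overline v_j\ge\Pi^6\theta$. $\square$

**Proof of Lemma 3.** Let $\Phi_t$ be the maximum of $\sum_s\nu(s)F(s)$ over the allowed $\nu$. It is attained by filling $\nu$ greedily in the order $\succ$. By (1), this $\nu$ satisfies $\nu(s)\le\alpha_t(s,a(s))$ for all $s$.

The image of $\nu$ under the actions $a(\cdot)$ is therefore dominated by $\mu_{t+1}$, and it has mass at most $b$. So (2) gives $\Phi_t\le\Pi r_t+\gamma\Phi_{t+1}$. Iterating, $\gamma^t\Phi_t\le\Pi V^\pi=bG$.

If mass in $s$ is denied, then mass at least $b$ has index at least $F(s)$. This gives the second claim. $\square$

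**Proof of Lemma 4.** Let $\tau$ be the first time at or after $\sigma$ at which $X$ is denied. At times $\sigma\le t<\tau$ the arm plays $a(X_t)$. Condition on the history up to and including the actions at time $\sigma$. By (2), $\beta\le\gamma$ and optional stopping,
$$\gamma^\sigma F(X_\sigma)\le\mathbb E\Big[\Pi\sum_{\sigma\le t<\tau}\gamma^tR(X_t,a(X_t))+\gamma^\tau F(X_\tau)\ \Big|\ \text{history}\Big].$$
The term $\gamma^\tau F(X_\tau)$ is $0$ if $\tau=\infty$, and otherwise it is at most $G$ by Lemma 3. Hence $\mathbb E(\gamma^\sigma F(X_\sigma)-G)^+\le\Pi V^\pi=bG$. Finally, $x\le2(x-G)$ whenever $x>2G$. $\square$

**Proof of Lemma 5.** Take $\theta$ from Lemma 2. Throughout, $t$ ranges over the times $t\ge t_0:=\max\{t_s,0\}$. Put $\delta_t=\gamma^{t-t_s}\le1$, so that $\beta\delta_t^d=\delta_{t+1}^d$. Let
$$Z=\mathbb E[\delta_\sigma^d;\mathcal E_s].$$
Let $f_t$ be the largest index of a state in which positive mass is denied at time $t$, or $0$ if there is none.

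The minimality of $t_s$ and $\gamma\ge1/2$ give $\gamma^{-t_s}G<F(s)\le\Pi\theta$. By Lemma 3 and the definition of $G$,
$$\delta_tf_t\le\Pi\theta,\qquad\Pi\sum_t\delta_t^dr_t\le b\Pi\theta.\tag{6}$$

*Step 1: few tracked arms are denied in any one step.* Say that $X$ is *opened* at time $t\ge t_0$ if $\sigma=t$ or $X$ is called at $t$. This has probability at most $2b$, because one of $X$ and $X^*$ is then called. Say that $X$ is *tracked* at $t$ if it was opened at some $t'\le t$ and was not denied at any time in $[t',t)$. We claim that
$$\Pr(X\text{ is tracked and denied at }t)\le4nb.\tag{7}$$

Suppose $X$ is tracked and denied at $t$, but is not opened at $t$. Let $t'<t$ be its last opening time, and let $u=X_{t'}$. It played $a(u)$ at time $t'$. Strictly between $t'$ and $t$ it stayed outside $E$, since otherwise it would have been opened or denied. At time $t$ it is in $E$.

Let $\phi_u(i)$ be the probability that an arm started in $u$ and playing $a(\cdot)$ makes its next visit to $E$ after exactly $i\ge1$ steps. The event just described has probability at most
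$$\sum_u\sum_{t'<t}2b\,\phi_u(t-t')\le2nb.$$
Adding the probability of being opened at $t$ proves (7).

*Step 2: an accounting inequality.* Fix $z\ge\theta$ and put $\psi=(F-z)^+$. For every state $u$,
$$\psi(u)+c(u)a(u)\mathbf 1\{F(u)\ge z\}\le\Pi R(u,a(u))+\beta\,P\psi(u).\tag{8}$$
If $F(u)\ge z$, this follows by subtracting $z$ from (2). Otherwise the left side is $0$.

Define
$$K_t(z)=\sum_{u:\,F(u)\ge z}c(u)\alpha_t(u,1),\qquad \Psi_t=\mathbb E[\psi(X_t);\ X\text{ tracked and not denied at }t-1],$$
with $\Psi_{t_0}=0$. The event in $\Psi_t$ is disjoint from $\{\sigma=t\}$, and each of these two events implies that $X$ is tracked at $t$. Also, if $X$ is called at $t$, it is tracked and not denied at $t$.

Apply (8) on the event that $X$ is tracked and not denied at $t$. Apply (7) on the event that it is tracked and denied. This gives
$$\Psi_t+\psi(s)\Pr(\sigma=t,X_t=s)+K_t(z)\le\Pi r_t+4nb\,(f_t-z)^++\beta\Psi_{t+1}.$$
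Multiply by $\delta_t^d$ and sum over $t$. The terms in $\Psi$ cancel, and (6) yields
$$\psi(s)Z+\sum_t\delta_t^dK_t(z)\le b\Pi\theta+4nb\sum_t\delta_t^d(f_t-z)^+.\tag{9}$$

*Step 3: descending through the middle states.* Let $\mathcal T=\{t:\delta_t\ge\Pi^{-4}\}$. By (6),
$$\sum_{t\notin\mathcal T}\delta_t^df_t\le\Pi\theta\sum_{t\notin\mathcal T}\delta_t^{d-1}\le\Pi\theta\,H\,\Pi^{-4(d-1)}.$$

For $t\in\mathcal T$, every high state $u$ has $\delta_tF(u)>\Pi^2\theta>2\gamma^{-t_s}G$. By Lemma 3, no high state is denied at such a time, so $f_t\le\Pi\theta$. By the same lemma, the high states then hold mass at most $b/2$.

Let $z_1>\dots>z_p$ be the values of $F$ on the middle states, so $p\le n$, and put $z_{p+1}=\theta$. Define
$$J=1+H\Pi^{-4(d-1)},\qquad T_0=0,\qquad T_i=\sum_{t\in\mathcal T:\ f_t\ge z_i}\delta_t^d\quad(1\le i\le p).$$
Let $1\le i\le p+1$. Every $t\in\mathcal T$ with $f_t>z_i$ is counted in $T_{i-1}$. So for $z=z_i$, the right side of (9) is at most
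$$4nb\,\Pi\theta\,(T_{i-1}+J).$$

Let $i\le p$. At a time counted in $T_i$, the whole budget goes to states of index at least $z_i$. At least half of it goes to middle states, so $K_t(z_i)\ge b\theta$. Hence $T_i\le4n\Pi(T_{i-1}+J)$. Since $\Pi\ge5^n\ge5n$,
$$T_i+J\le\Pi^2(T_{i-1}+J).$$

For $i=p+1$ we have $\psi(s)\ge\theta$. So (9) gives
$$Z\le4nb\Pi(T_p+J)\le b\,\Pi^{2n+2}J.$$

*Step 4: returning to the discount factor $\gamma$.* We have $4(d-1)=4n+8$, so the hypothesis gives $J\le2H\Pi^{-4n-8}$. Hence $Z\le2bH\,\Pi^{-2d}$. Splitting according to whether $\delta_\sigma\ge\Pi^{-2}$,
$$\mathbb E[\delta_\sigma;\mathcal E_s]\le\Pi^{2(d-1)}Z+2b\sum_{t:\ \delta_t<\Pi^{-2}}\delta_t\le4bH\,\Pi^{-2}.\qquad\square$$
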